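\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{keybox}{colback=blue!4,colframe=black,boxrule=0.5pt,arc=1pt,breakable}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
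\newcommand{\sH}{\mathsf H}
\newcommand{\sD}{\mathsf D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{Canonical Fourier Analysis for Every Measure on the Boolean Hypercube\\
via an Axiomatic Hoeffding Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hoeffding functional decomposition extends Fourier analysis on the Boolean
hypercube to all probability measures of full support. When some configurations
have probability zero, a function can have many such decompositions, and
\citet{ferrere2025} ask for a canonical way to select one. We answer this
question. In every dimension, \emph{exactly one} rule for decomposing all
functions under all measures respects the symmetries of the cube, agrees with
Hoeffding's formula for independent features, and is a limit of full-support
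decompositions along some vanishing random perturbation of the input. No
structure is assumed on the perturbation. The rule is the expansion in an
explicit basis, which places each parity function on the patterns farthest from
the support. For each fixed measure it is also the unique solution of a
strengthened orthogonality condition, and of a minimum-energy principle. The
whole transform takes $O(3^d)$ operations, whereas the linear systems used so
far have $4^d$ entries. The uniqueness theorems extend to categorical features.
\end{abstract}

\section{Introduction}\label{sec:intro}

A pseudo-Boolean function $f:\{0,1\}^d\to\R$ is usually studied through its
expansion in parity functions \citep{odonnell2014}. This expansion is tied to
the uniform measure. For a measure with dependent coordinates, its counterpart
is the \emph{Hoeffding Functional Decomposition} (HFD), in which each
interaction term is orthogonal to all functions of fewer of its variables
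\citep{hoeffding1948,stone1994,hooker2007}.

\citet{ferrere2025} made the link explicit. They proved that if all $2^d$
configurations have positive probability, then the parity functions divided by
the marginal probabilities form a basis, and the expansion in this basis is the
unique HFD. The hypothesis fails for one-hot encodings, for duplicated features,
and for every empirical measure built from fewer than $2^d$ samples.

Without it, producing \emph{some} HFD is elementary: project onto the
lower-order terms and repeat. The difficulty is that there can be many, and they
can credit the same effect to different features. The same authors leave open
whether invariance, stability or optimality can single one out. We show that
they can.

\paragraph{Contributions.}
All our results hold for an arbitrary probability measure.
\begin{itemize}
\item \textbf{A unique representation.} We give a closed-form basis that
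coincides, up to normalization, with that of \citet{ferrere2025} under full
support. The resulting HFD is the only one whose orthogonality survives a small
amount of input noise (Theorem~\ref{thm:rep}).
\item \textbf{An axiomatic characterization.} Our main result is that three
axioms force this decomposition, although none of them refers to a particular
noise or distance. For $d\ge3$, none can be dropped (Theorem~\ref{thm:axioms}).
\item \textbf{A fast transform.} All coefficients are computed exactly with
$O(3^d)$ operations and $O(2^d)$ memory. For models of bounded order, the cost
is linear in the number of coefficients once the marginals are known
(Theorem~\ref{thm:fast}).
\item \textbf{Categorical features.} Both characterizations extend to finite
alphabets, with one further axiom when their sizes differ
(Theorem~\ref{thm:cat}).
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} discusses earlier work and
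Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} states
the results, Section~\ref{sec:examples} works through examples, and
Section~\ref{sec:discussion} concludes. Proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

For dependent inputs, existence and uniqueness of the HFD were obtained under
density bounds by \citet{stone1994}, \citet{hooker2007} and
\citet{chastaing2012}, and under conditions excluding functional dependence by
\citet{ilidrissi2025}. For Gaussian inputs, \citet{kuskova2026} describe how the
order of an interaction ceases to be identifiable when the support collapses.
On the algorithmic side, \citet{lengerich2020} ``purify'' interactions from the
highest order downwards, and \citet{benard2025} estimates the HFD of tree
ensembles from data.

The closest works are \citet{ferrere2025} and its two sequels. The first
resolves the ambiguity on sparse supports by an Elastic Net penalty, which it
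presents as a heuristic. \citet{ferrere2026a} treat categorical inputs. On a
sparse support they extract a basis greedily, following a chosen order of the
interactions, at a worst-case cost of $O(8^d)$ on the cube, and they note that
this selection is ill-posed. \citet{ferrere2026b} describe the component spaces
of a positive density as pure interactions divided by a marginal. We use this
description throughout. None of these papers gives a uniqueness principle for
general supports.

Several of our tools have precedents. Selecting behavior on null events through
vanishing perturbations goes back to the ``trembles'' of game theory
\citep{selten1975,kreps1982}, whose relation to independence is studied by
\citet{kohlberg1997}. Ranking excluded configurations by Hamming distance is the
belief revision rule of \citet{dalal1988}. Limits of least squares problems with
separated weights are the method of weighting \citep{vanloan1985}. Axiomatic
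characterizations of attributions originate with \citet{shapley1953}; see
\citet{sundararajan2020}. Our transform combines purification, the triangular
structure noted by \citet{ferrere2025}, and a recursion over coordinates in the
manner of \citet{yates1937}.

\section{Background}\label{sec:background}

\paragraph{Notations.}
Let $[d]=\{1,\dots,d\}$ and $\Omega=\{0,1\}^d$. The random vector $\X$ has law
$\PP$, mass function $p$ and support $\cX$. Its subvector $\X_S$ has mass
function $p_S$ and support $\cX_S\subseteq\Omega_S=\{0,1\}^S$. We write $\dist$
for the Hamming distance. Let $\cF$ be the space of real functions on $\Omega$,
let $\cF_S$ consist of those that depend only on $\x_S$, and let
\[
\cL_S\coloneqq\sum_{T\subsetneq S}\cF_T,\qquad \cL_\emptyset\coloneqq\{0\},
\]
be the space of \emph{lower-order terms}. Identities between functions are meant
on all of $\Omega$. This matters in applications, since a new input to be
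explained is usually outside the empirical support.

\paragraph{Fourier Analysis.}
The parity functions are $\chi_S(\x)=(-1)^{\sum_{i\in S}x_i}$, and
$f=\sum_S\widetilde f(S)\chi_S$ with the Walsh coefficients
$\widetilde f(S)=2^{-d}\sum_\x f(\x)\chi_S(\x)$. A function of $\cF_S$ lies in
$\cL_S$ exactly when its Walsh coefficient at $S$ is zero.

\paragraph{Hoeffding Functional Decomposition.}
An HFD of $f$ is a decomposition $f=\sum_Sf_S$, with $f_S\in\cF_S$, that is
\emph{hierarchically orthogonal}:
\begin{equation}\label{eq:orth}
\E[f_S(\X)g(\X)]=0\qquad\text{for all }S\subseteq[d]\text{ and }g\in\cL_S.
\end{equation}
Let $E_i$ be the operator that averages the $i$-th coordinate against $p_i$. If
$\PP$ is a product measure, an HFD is given by \emph{Hoeffding's formula}
\begin{equation}\label{eq:hoeffding}
f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f .
\end{equation}
The formula makes sense for degenerate marginals too. For a point mass it is the
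anchored decomposition \citep{kuo2010}, on which baseline Shapley values rest.

\begin{theorem}[\citealp{ferrere2025}]\label{thm:source}
If $\cX=\Omega$, the functions $\psi_S=\chi_S/(2^{|S|}p_S)$ form a basis of
$\cF$, and the expansion of $f$ in this basis is its unique HFD.
\end{theorem}

When $\PP$ has full support, we denote the components of this HFD by
$\sH_S^{\PP}f$.

\paragraph{Missing Configurations.}
Let $\PP$ be uniform on $\{00,11\}$. Then $\psi_{\{1,2\}}=1/2$ on the support,
so this function is not even centered. Moreover, for every real $t$,
\begin{equation}\label{eq:family}
x_1x_2=\tfrac12+t\,(x_1-\tfrac12)+(1-t)(x_2-\tfrac12)
+\bigl(x_1x_2-tx_1-(1-t)x_2\bigr)
\end{equation}
is an HFD, because the last term vanishes on the support. Smoothing the measure
does not by itself remove the ambiguity. For $t\in(0,1)$, move mass $t\eps$ to
$01$ and $(1-t)\eps$ to $10$. As $\eps\to0$, the HFD of
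Theorem~\ref{thm:source} tends to \eqref{eq:family}. In particular, no choice of
HFD is continuous in $\PP$.

\paragraph{Problem Formulation.}
We seek an explicit HFD for every pair $(\PP,f)$ that extends
Theorem~\ref{thm:source}, together with natural requirements that no other
extension meets.

\section{Canonical Fourier Representation}\label{sec:main}

For a pattern $\y\in\Omega_S$, consider its distance to the support and the
total mass of its nearest neighbors:
\begin{equation}\label{eq:dw}
\delta_S(\y)\coloneqq\min_{\x\in\cX_S}\dist(\x,\y),\qquad
w_S(\y)\coloneqq\sum_{\x\in\cX_S:\ \dist(\x,\y)=\delta_S(\y)}p_S(\x)>0 .
\end{equation}
Let $\mathcal Z_S$ be the set of patterns at which $\delta_S$ is largest. In
coding theory these are called the \emph{deep holes} of $\cX_S$.

\begin{keybox}
\begin{definition}[Canonical Parity Functions]\label{def:phi}
For $S\subseteq[d]$, set
\[
q_S(\y)\coloneqq
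\frac{\one_{\{\y\in\mathcal Z_S\}}\,w_S(\y)^{-1}}
{\sum_{\z\in\mathcal Z_S}w_S(\z)^{-1}},
\qquad
\phi_S(\x)\coloneqq2^{|S|}\,q_S(\x_S)\,\chi_S(\x).
\]
\end{definition}
\end{keybox}

If $\cX_S=\Omega_S$, then $\mathcal Z_S=\Omega_S$ and $w_S=p_S$, so that
$\phi_S=\psi_S/\E[\psi_S(\X)^2]$. Otherwise $\phi_S$ vanishes on the support.
Even then its shape matters, because it decides how the lower-order terms share
the effect of $f$, as in \eqref{eq:family}.

\subsection{Arbitrary Support Setting}

Condition \eqref{eq:orth} says that the regression slope of $f_S$ on any
lower-order term $g$ is zero. If $g$ vanishes on the support, the slope is $0/0$
and the condition says nothing. To give it content, let $\X^\eps$ be obtained
from $\X$ by flipping each bit independently with probability $\eps$, and let
$\PP^\eps$ be its law.

\begin{keybox}
\begin{theorem}[Canonical Fourier Representation]\label{thm:rep}
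For every probability measure $\PP$ on $\{0,1\}^d$, the family $\{\phi_S\}$ is a
basis of $\cF$. The unique expansion
\begin{equation}\label{eq:expansion}
f=\sum_{S\subseteq[d]}\widehat f(S)\,\phi_S
\end{equation}
is an HFD. For any decomposition $f=\sum_Sf_S$ with $f_S\in\cF_S$, the following
are equivalent.
\begin{enumerate}
\item[(a)] $f_S=\widehat f(S)\phi_S$ for all $S$.
\item[(b)] \emph{Robust orthogonality.} For all $S$ and all nonzero
$g\in\cL_S$,
\[
\lim_{\eps\to0}\frac{\E[f_S(\X^\eps)g(\X^\eps)]}{\E[g(\X^\eps)^2]}=0 .
\]
\item[(c)] \emph{Minimum energy.} For all $S$ and all nonzero $g\in\cL_S$, there
is $\eps_0>0$ such that $\E[f_S(\X^\eps)^2]<\E[(f_S+g)(\X^\eps)^2]$ whenever
$0<\eps<\eps_0$.
\item[(d)] \emph{Vanishing noise.} $f_S=\lim_{\eps\to0}\sH_S^{\PP^\eps}f$ for
all $S$.
\end{enumerate}
\end{theorem}
\end{keybox}

Under full support, (b) is \eqref{eq:orth} and we recover
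Theorem~\ref{thm:source}. The usual structural properties persist on every
support.

\begin{corollary}\label{cor:structure}
Let $\cK$ be a family of sets that is closed under taking subsets. If
$f\in\sum_{S\in\cK}\cF_S$, then $\widehat f(S)=0$ for $S\notin\cK$. In
particular, an unused feature appears in no component, and a model of order $k$
has no component of higher order. If $S$ and $T$ are disjoint and $\X_S$ is
independent of $\X_T$, then $\phi_{S\cup T}=\phi_S\phi_T$.
\end{corollary}

\subsection{Axiomatic Characterization}

Theorem~\ref{thm:rep} relies on one particular noise, and \eqref{eq:family}
shows that other perturbations have other limits. We now remove this choice.

A \emph{rule} $\sD$ assigns to each measure $\PP$ and each $f\in\cF$ a family
$(\sD_S^\PP f)_{S\subseteq[d]}$ of functions. A \emph{symmetry} of $\Omega$ is a
map $\sigma$ of the form $(\sigma\x)_{\pi(i)}=\sigma_i(x_i)$, where $\pi$
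permutes the features and each $\sigma_i$ is a bijective relabeling of values.
For a Markov kernel $K$ on $\Omega$, the measure $\PP K$ has mass function
$pK(\y)=\sum_\x p(\x)K(\x,\y)$.

\begin{description}
\item[(I) Invariance.] For every symmetry $\sigma$, we have
$\sD^{\sigma\PP}_{\pi(S)}(f\circ\sigma^{-1})=(\sD_S^\PP f)\circ\sigma^{-1}$.
\item[(H) Hoeffding consistency.] For every product measure $\PP$, degenerate or
not, $\sD_S^\PP f$ is given by \eqref{eq:hoeffding}.
\item[(S) Stability.] There exists a sequence of Markov kernels $K_n\to I$, with
positive entries, such that $\sD_S^\PP f=\lim_n\sH_S^{\PP K_n}f$ for all $\PP$,
$f$ and $S$.
\end{description}

Axiom (S) asks for continuity along just one way of perturbing the data. The
perturbation may depend on the input point, couple the coordinates, and use a
different rate for every transition. It is not assumed to be symmetric or to
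preserve independence.

\begin{keybox}
\begin{theorem}[Uniqueness of the Canonical Rule]\label{thm:axioms}
For every $d\ge1$, exactly one rule on $\{0,1\}^d$ satisfies \textup{(I)},
\textup{(H)} and \textup{(S)}, namely
\[
\sD_S^\PP f=\widehat f(S)\,\phi_S .
\]
For $d\ge3$ and any two of the three axioms, some other rule satisfies those two
and returns an HFD for every $(\PP,f)$.
\end{theorem}
\end{keybox}

\paragraph{Key Message.}
The axioms determine the perturbation to leading order. From (H) we deduce that
$K_n(\x,\y)$ depends asymptotically only on the changes that turn $\x$ into
$\y$, and that each further change is negligibly rare
(Proposition~\ref{prop:edits}). Applying (I) to measures with two atoms then
shows that only the \emph{number} of changes matters, as long as it is below $d$
(Proposition~\ref{prop:equal}). The Hamming distance and the weights in
Definition~\ref{def:phi} are thus consequences of the axioms. The familiar
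remedy of adding a vanishing pseudo-count to every configuration violates (H).

\paragraph{Functions Known Only on the Support.}
Expansion \eqref{eq:expansion} uses values of $f$ outside $\cX$. So must any HFD
that gives no effect to unused features: if $X_1=X_2$, the models $x_1$ and
$x_2$ agree on $\cX$ but must receive different main effects. If $f$ is known
only on $\cX$, one can decompose the best predictor of $f(\X)$ from the
perturbed input. The outcome is again independent of the perturbation.

\begin{corollary}\label{cor:support}
Let $(K_n)$ be any sequence as in \textup{(S)} whose limit rule satisfies
\textup{(I)} and \textup{(H)}. Let $\mathbf Y_n$ have conditional law
$K_n(\X,\cdot)$ given $\X$. For $f:\cX\to\R$, the HFD of
$\y\mapsto\E[f(\X)\mid\mathbf Y_n=\y]$ under $\PP K_n$ converges to the
expansion \eqref{eq:expansion} of the nearest-neighbor extension
\[
\bar f(\y)\coloneqq\E\bigl[f(\X)\bigm|\dist(\X,\y)=\delta_{[d]}(\y)\bigr].
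\]
\end{corollary}

\subsection{Computational Perspective}

No linear system has to be formed. We count arithmetic operations and
comparisons.

\begin{theorem}[Fast Fourier Transform]\label{thm:fast}
The coefficients are determined, from the largest sets downwards, by
\begin{equation}\label{eq:recursion}
\widehat f(T)=\widetilde f(T)-\sum_{S\supsetneq T}\omega_{S,T}\,\widehat f(S),
\qquad
\omega_{S,T}\coloneqq\sum_{\y\in\Omega_S}q_S(\y)\chi_{S\setminus T}(\y).
\end{equation}
\begin{enumerate}
\item[(a)] From the tables of $p$ and $f$, they can all be computed with
$O(3^d)$ operations while storing $O(2^d)$ numbers.
\item[(b)] Let $f$ and $\cK$ be as in Corollary~\ref{cor:structure}. From
$(p_S,\widetilde f(S))_{S\in\cK}$, they can all be computed with
$O\bigl(\sum_{S\in\cK}(|S|+1)2^{|S|}\bigr)$ operations.
\end{enumerate}
\end{theorem}

The bound in (b) is $O(d^k)$ for models of fixed order $k$. It is $O(Lk3^k)$ for
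an ensemble of trees of depth $k$ with $L$ leaves in total.

\subsection{Categorical Setting}\label{sec:cat}

Let now $\Omega=A_1\times\dots\times A_d$, where $A_i$ has $m_i\ge2$ elements.
The definitions of $\cF_S$, $\cL_S$, $\sH_S^\PP$ and the three axioms carry
over. Let $\X^\eps$ be obtained by redrawing each coordinate uniformly with
probability $2\eps$, independently. On the cube this is the same noise as
before.

Symmetries cannot exchange alphabets of different sizes. To compare these, we
consider rules defined on all such product spaces and add one axiom.

\begin{description}
\item[(R) Refinement.] Replace $A_i$ by $A_i\times[k]$, where the new label is
uniform, independent of $\X$, and ignored by $f$. Then the components of $f$ do
not change.
\end{description}

\begin{keybox}
\begin{theorem}[Categorical Features]\label{thm:cat}
For every $\PP$ and $f$ on $A_1\times\dots\times A_d$, conditions (b), (c) and
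(d) of Theorem~\ref{thm:rep} are equivalent. Exactly one decomposition satisfies
them, and it is an HFD. If $m_1=\dots=m_d$, the resulting rule is the only rule
on $\Omega$ that satisfies \textup{(I)}, \textup{(H)} and \textup{(S)}. It is
also the only rule on the class of all finite product spaces that satisfies
\textup{(I)}, \textup{(H)}, \textup{(S)} and \textup{(R)}.
\end{theorem}
\end{keybox}

The component spaces are given by the explicit linear equations
\eqref{eq:Vstar}.

\section{Worked Examples}\label{sec:examples}

\paragraph{Duplicated Features.}
Let $\cX=\{00,11\}$ and $\theta=p(11)$. Both missing patterns have $w=1$, so
$\phi_{\{1,2\}}=-2\cdot\one_{\{x_1\ne x_2\}}$. The main effects of $x_1x_2$ are
$(x_1-\theta)/2$ and $(x_2-\theta)/2$. For $\theta=1/2$, this selects $t=1/2$ in
\eqref{eq:family}.

\paragraph{One-Hot Encoding.}
Let $d\ge3$ and let $\cX$ consist of the unit vectors $\mathbf e_i$, with masses
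$\theta_i$. For $|S|\ge2$ the only deep hole is the all-ones pattern, so
$\phi_S$ is proportional to $\prod_{i\in S}x_i$. Hence all interactions vanish
on the support, and
\[
f_{\{i\}}(\x)=\bigl(f(\mathbf e_i)-f(\mathbf 0)\bigr)(x_i-\theta_i).
\]
If $f$ is known only on $\cX$, Corollary~\ref{cor:support} replaces
$f(\mathbf 0)$ by $\E[f(\X)]$. Each category is then compared with the overall
mean.

\paragraph{A Parity Constraint.}
Let $p(000)=1/2$ and $p(011)=p(101)=p(110)=1/6$. The four odd patterns are deep
holes, with $w_{[3]}(111)=1/2$ and $w_{[3]}=5/6$ at the other three. Thus
$q_{[3]}$ gives mass $5/14$ to $111$ and $3/14$ to each of the others. Vanishing
pseudo-counts would give $1/4$ to all four.

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion.}
The representation of \citet{ferrere2025} has exactly one extension to all
measures that is invariant, stable and consistent with Hoeffding's formula. This
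extension has a closed form, a variational description and a fast transform. It
involves no penalty, tuning parameter or ordering of the features.

\paragraph{Limitations \& Future Work.}
Uniqueness is relative to the axioms. In particular, (H) is imposed on the whole
cube, and an almost sure version of it would be a weaker requirement. Like every
selection, ours can jump when the support changes. The transform is exponential
in $d$ for a general function, and we do not claim that the base $3$ is optimal.
We report no experiments. It would be interesting to know whether similar axioms
select a decomposition for continuous inputs concentrated on a submanifold.

\appendix

\section{Proofs}\label{app:proofs}

We work on the product space of Section~\ref{sec:cat}, of which the cube is a
special case, and identify $\cF_S$ with $\R^{\Omega_S}$. A \emph{line} is a set
of patterns obtained by letting one coordinate vary. Let $\cR_S$ be the space of
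functions on $\Omega_S$ whose sum along every line is zero. It is the Euclidean
orthogonal complement of $\cL_S$, and it has dimension $\prod_{i\in S}(m_i-1)$.
For a positive weight $u$ on $\Omega_S$, the orthogonal complement of $\cL_S$ in
$\ell^2(u)$ is therefore
\[
V(u)\coloneqq\{h\in\cF_S:\ uh\in\cR_S\}.
\]

Subspaces converge in the sense of the Grassmannian, which is compact. Thus
$W^n\to W$ means that some bases of the $W^n$ converge to a basis of $W$, and
$W$ is then the set of limits of convergent sequences $h_n\in W^n$. For positive
sequences, $s_n\sim t_n$ means $s_n/t_n\to1$.

\subsection{The Representation}

Call a family of subspaces $(W_S)$ \emph{admissible} if
$\cF_S=\cL_S\oplus W_S$ for every $S$.

\begin{lemma}\label{lem:admissible}
If $(W_S)$ is admissible, then $\cF_S=\bigoplus_{T\subseteq S}W_T$ for every
$S$. In particular it defines projections $D_S:\cF\to W_S$ that sum to the
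identity. For a sequence $(W_S^n)$ of admissible families, all the projections
$D_S^n$ converge if and only if the spaces $W_S^n$ converge to an admissible
family. The limits of the $D_S^n$ are then the projections of that family.
\end{lemma}

\begin{proof}
By induction on $|S|$, we have $\cF_S=\sum_{T\subseteq S}W_T$. The sum is direct
because
$\sum_{T\subseteq S}\prod_{i\in T}(m_i-1)=\prod_{i\in S}m_i=\dim\cF_S$.

Suppose the spaces converge to an admissible family. Convergent bases of the
$W_S^n$ together form bases of $\cF$ that converge to a basis. The projections
converge to the expected limits, by continuity of matrix inversion.

Conversely, suppose the projections converge, and fix a basis $(\mu_l)$ of
$\cR_S$. We have $D_S^n\mu_l-\mu_l\in\cL_S$, so $(D_S^n\mu_l)_l$ is a basis of
$W_S^n$. The limits of these vectors are still congruent to the $\mu_l$ modulo
$\cL_S$. Hence they form a basis of a complement of $\cL_S$.
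\end{proof}

Under full support, the family $(V(p_S))$ is admissible, and its projections are
the operators $\sH_S^\PP$.

Let now $\PP$ be arbitrary. Define $\delta_S$ as in \eqref{eq:dw}, and let
\[
w_S(\y)\coloneqq\sum_{\x\in\cX_S:\ \dist(\x,\y)=\delta_S(\y)}
p_S(\x)\prod_{i:\,x_i\ne y_i}\frac2{m_i},
\]
which agrees with \eqref{eq:dw} on the cube. The noise sends coordinate $i$ to a
given other value with probability $2\eps/m_i$. So the mass function of
$\X_S^\eps$ satisfies
\begin{equation}\label{eq:leading}
p_S^\eps(\y)=\eps^{\delta_S(\y)}\bigl(w_S(\y)+O(\eps)\bigr).
\end{equation}
For $r\ge0$, put
\[
B_r(h,g)\coloneqq\sum_{\y:\ \delta_S(\y)=r}w_S(\y)h(\y)g(\y),\qquad
\cL_S^r\coloneqq\{g\in\cL_S:\ g(\y)=0\text{ whenever }\delta_S(\y)<r\},
\]
and define
\begin{equation}\label{eq:Vstar}
V_S^\star\coloneqq
\{h\in\cF_S:\ B_r(h,g)=0\text{ for all }r\ge0\text{ and }g\in\cL_S^r\}.
\end{equation}
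The \emph{level} of a nonzero $g\in\cL_S$ is the largest $r$ with
$g\in\cL_S^r$. At that level, $B_r(g,g)>0$.

\begin{lemma}\label{lem:limit}
The family $(V_S^\star)$ is admissible. Fix $S$, and let $u_n$ be positive
weights on $\Omega_S$. Suppose that for each $0\le r<|S|$ there are numbers
$\lambda_{n,r}>0$ such that
\begin{equation}\label{eq:scales}
\frac{u_n(\y)}{\lambda_{n,r}}\longrightarrow
\begin{cases}
w_S(\y)&\text{if }\delta_S(\y)=r,\\
0&\text{if }\delta_S(\y)>r.
\end{cases}
\end{equation}
Then $V(u_n)\to V_S^\star$.
\end{lemma}

\begin{proof}
The case $S=\emptyset$ is trivial, so assume $S\neq\emptyset$. We first check
that $\cL_S^{|S|}=\{0\}$. Let $g\in\cL_S^{|S|}$, let $\delta_S(\y)=|S|$, and
take $\x\in\cX_S$, so that $x_i\ne y_i$ for all $i\in S$. Since $g\in\cL_S$, its
alternating sum over the box $\prod_{i\in S}\{x_i,y_i\}$ is zero. Every corner
other than $\y$ is at distance less than $|S|$ from $\x$, so $g$ vanishes there.
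Hence $g(\y)=0$.

For each $r<|S|$, choose a basis of a complement of $\cL_S^{r+1}$ in $\cL_S^r$.
Together these form a basis $g_1,\dots,g_N$ of $\cL_S$, with levels
$r_1,\dots,r_N$. Define $\Lambda:\cF_S\to\R^N$ by
$(\Lambda h)_l=B_{r_l}(h,g_l)$. As $B_r(h,\cdot)$ vanishes on $\cL_S^{r+1}$, we
have $V_S^\star=\ker\Lambda$. A nonzero $g\in\cL_S$ of level $r$ has
$B_r(g,g)>0$, so it is not in $V_S^\star$. Thus $\Lambda$ is injective on
$\cL_S$, hence maps it bijectively onto $\R^N$, and
$\cF_S=\cL_S\oplus V_S^\star$.

Next, $V(u_n)$ is the kernel of the map
$(\Lambda_nh)_l=\lambda_{n,r_l}^{-1}\sum_\y u_n(\y)h(\y)g_l(\y)$. Only patterns
with $\delta_S(\y)\ge r_l$ contribute to this sum, so \eqref{eq:scales} gives
$\Lambda_n\to\Lambda$. The projections
$I-(\Lambda_n|_{\cL_S})^{-1}\Lambda_n$ onto $V(u_n)$ therefore converge to the
projection $I-(\Lambda|_{\cL_S})^{-1}\Lambda$ onto $V_S^\star$.
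\end{proof}

The \emph{canonical rule} is the rule given by the projections of the family
$(V_S^\star)$.

\begin{proposition}\label{prop:equiv}
Each of the conditions (b), (c), (d) of Theorem~\ref{thm:rep} holds if and only
if $f_S\in V_S^\star$ for all $S$. Exactly one decomposition has this property,
and it is an HFD.
\end{proposition}

\begin{proof}
Existence and uniqueness follow from Lemmas~\ref{lem:admissible}
and~\ref{lem:limit}. The case $r=0$ of \eqref{eq:Vstar} is \eqref{eq:orth}.

If $g\in\cL_S$ has level $r$, then \eqref{eq:leading} shows that the ratio in
(b) converges to $\gamma(g)\coloneqq B_r(f_S,g)/B_r(g,g)$. So (b) holds exactly
when $f_S\in V_S^\star$ for all $S$. Moreover,
\[
\E[(f_S+g)(\X^\eps)^2]-\E[f_S(\X^\eps)^2]
=\E[g(\X^\eps)^2]\,\bigl(1+2\gamma(g)+o(1)\bigr).
\]
Hence (b) implies (c). If $\gamma(g)\ne0$, then $g'=-\gamma(g)g$ has
$\gamma(g')=-1$, and (c) fails for $g'$.

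Finally, let $\eps_n\to0$. By \eqref{eq:leading}, the weights
$u_n=p_S^{\eps_n}$ satisfy \eqref{eq:scales} with $\lambda_{n,r}=\eps_n^r$. By
the two lemmas, the limit in (d) exists and is the projection of $f$ onto
$V_S^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
On the cube, $\cR_S=\Span(\chi_S)$. So $V(p_S^\eps)$ is spanned by
$2^{|S|}q_S^\eps\chi_S$, where $q_S^\eps$ is the probability vector proportional
to $1/p_S^\eps$. By \eqref{eq:leading}, $q_S^\eps\to q_S$.
Lemma~\ref{lem:limit} then gives $V_S^\star=\Span(\phi_S)$. The theorem follows
from Lemma~\ref{lem:admissible} and Proposition~\ref{prop:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structure}]
By Lemma~\ref{lem:admissible}, $\cF_S$ is spanned by the $\phi_T$ with
$T\subseteq S$. This gives the first claim. For independent blocks,
$\delta_{S\cup T}=\delta_S+\delta_T$ and $w_{S\cup T}=w_Sw_T$, so
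$q_{S\cup T}=q_Sq_T$.
\end{proof}

\begin{proposition}\label{prop:satisfies}
The canonical rule satisfies \textup{(I)}, \textup{(H)}, \textup{(S)} and
\textup{(R)}.
\end{proposition}

\begin{proof}
Condition (d) gives (S). For the other axioms we argue at a fixed small $\eps>0$
and let $\eps\to0$.

The noise commutes with symmetries, and a symmetry maps the unique full-support
HFD to an HFD. This gives (I). If $\PP$ is a product measure, so is $\PP^\eps$.
Its HFD is then \eqref{eq:hoeffding}, which is continuous in the marginals. This
gives (H).

For (R), apply the noise to the refined vector. The result is distributed as
$\X^\eps$ together with an independent uniform label. Averaging test functions
over this label shows that the HFD of $f$ under $\PP^\eps$ still satisfies
\eqref{eq:orth} on the refined space. So it is the unique HFD there.
\end{proof}

\subsection{Uniqueness of the Rule}

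In the next two propositions, all features have the same alphabet $A$, of size
$m\ge2$. We fix a rule $\sD$ that satisfies (I), (H) and (S), with kernels
$K_n$. By Lemma~\ref{lem:admissible}, the maps $\sD_S^\PP$ are the projections
of the admissible family
\begin{equation}\label{eq:W}
W_S[\PP]\coloneqq\lim_nV\bigl((pK_n)_S\bigr).
\end{equation}

An \emph{edit} is a set of triples $(i,a,c)$ with distinct coordinates $i$,
where $a\ne c$ are in $A$. For two patterns on the same set of coordinates, let
$e(\x,\y)=\{(i,x_i,y_i):x_i\ne y_i\}$.

\begin{proposition}\label{prop:edits}
There are positive numbers $\kappa_n(e)$, indexed by edits, such that
\begin{equation}\label{eq:kappa}
K_n(\x,\y)\sim\kappa_n(e(\x,\y)),\qquad
\kappa_n(e')=o(\kappa_n(e))\quad\text{whenever }e\subsetneq e'.
\end{equation}
Consequently, for all $\PP$, $S$ and $\y\in A^S$,
\begin{equation}\label{eq:marginal}
(pK_n)_S(\y)\sim\sum_{\x\in\cX_S}p_S(\x)\,\kappa_n(e(\x,\y)).
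\end{equation}
\end{proposition}

\begin{proof}
Fix an edit $e=\{(l,s_l,t_l):l\in F\}$ and let $G=[d]\setminus F$. Consider the
matrix
\[
M_n(\x,\y)\coloneqq K_n\bigl((\bs,\x),(\bt,\y)\bigr),\qquad\x,\y\in A^G,
\]
and let $\kappa_n(e)$ be the sum of its entries divided by $m^{|G|}$. We claim
that $M_n/\kappa_n(e)\to I$. This is trivial if $G=\emptyset$. Otherwise, since
these matrices are bounded, it suffices to show that every subsequential limit
$M$ equals $I$.

Let $\nu=\bigotimes_{l\in G}\nu_l$ be a product probability vector with positive
entries. Let $\PP$ be the product of the point mass at $\bs$ with $\nu$, and put
$u_n=pK_n$. Then $u_n(\bt,\cdot)=\nu M_n$. Fix $i\in G$ and $\y\in A^G$, and
write $\y^c$ for $\y$ with its $i$-th coordinate set to $c$. Consider the
function $h(\z)=\prod_{l}h_l(z_l)$, where
\[
h_l=\one_{\{t_l\}}\quad(l\in F),\qquad
h_l=\one_{\{y_l\}}-\nu_l(y_l)\quad(l\in G\setminus\{i\}),
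\]
and $h_i$ is any function with $\sum_c\nu_i(c)h_i(c)=0$. Every factor is
centered under $\PP$, so (H) gives $h=\sD^\PP_{[d]}h\in W_{[d]}[\PP]$.

By \eqref{eq:W}, $h$ is a limit of functions $h^{(n)}\in V(u_n)$. These satisfy
$\sum_cu_n(\bt,\y^c)h^{(n)}(\bt,\y^c)=0$. Divide by $\kappa_n(e)$, pass to the
limit along the subsequence, and cancel the factors with $l\ne i$, which are
nonzero on this line. We obtain
\[
\sum_{c\in A}(\nu M)(\y^c)\,h_i(c)=0 .
\]
Since $h_i$ is an arbitrary centered function, $c\mapsto(\nu M)(\y^c)$ is a
multiple of $\nu_i$. Thus the ratio $(\nu M)/\nu$ is constant along every line,
and hence constant. In other words, $\nu$ is a left eigenvector of $M$.

Its eigenvalue is $\sum_\y(\nu M)(\y)$. This is a continuous function on the
connected set of positive product probability vectors, and it takes finitely
many values, so it is constant. These vectors span $\R^{A^G}$, so $M$ is a
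multiple of $I$. Its entries sum to $m^{|G|}$, so $M=I$.

The diagonal entries give the first part of \eqref{eq:kappa}. If
$e(\x,\y)=e'\supsetneq e$, then $K_n(\x,\y)$ is an off-diagonal entry of $M_n$,
which gives the second part. Finally, fix $\x\in\Omega$ and $\y\in A^S$. By
\eqref{eq:kappa}, the sum of $K_n(\x,\z)$ over all $\z$ with $\z_S=\y$ is
dominated by the term in which $\z$ agrees with $\x$ outside $S$. The sum is
therefore equivalent to $\kappa_n(e(\x_S,\y))$. Averaging over $\x$ gives
\eqref{eq:marginal}.
\end{proof}

\begin{proposition}\label{prop:equal}
If two edits $e'$ and $e''$ have the same size $r\le d-1$, then
$\kappa_n(e')\sim\kappa_n(e'')$.
\end{proposition}

\begin{proof}
We may assume $r\ge1$. Fix an edit $e=\{(l,s_l,t_l):l\in F\}$ of size $r-1$ and
two distinct coordinates $i,j\notin F$. Set
\[
\alpha_n(a,c)=\kappa_n(e\cup\{(i,a,c)\}),\qquad
\beta_n(b,c)=\kappa_n(e\cup\{(j,b,c)\}).
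\]
It suffices to prove that all these sequences are equivalent to one another.
Indeed, any two edits of size $r$ are joined by a chain of edits in which one
triple is replaced at a time. If a triple is replaced by another on the same
coordinate $i$, a second coordinate $j$ is available because $r\le d-1$.

\medskip\noindent\emph{Step 1: reduction to two features.}
Let $S=F\cup\{i,j\}$. Choose $a\ne a'$ and $b\ne b'$ in $A$, and
$\theta\in(0,1)$. Let $\PP$ be the law under which $\X_F=\bs$, the coordinates
outside $S$ take fixed values, and $(X_i,X_j)$ equals $(a,b)$ with probability
$\theta$ and $(a',b')$ otherwise. Put
\[
u_n=(pK_n)_S,\qquad v_n=u_n(\bt,\cdot),\qquad
U=\{h(\bt,\cdot):h\in W_S[\PP]\}\subseteq\R^{A\times A}.
\]
We claim that $V(v_n)\to U$. Let $U'$ be a subsequential limit. If
$h\in V(u_n)$, then $h(\bt,\cdot)\in V(v_n)$, so $U\subseteq U'$. Conversely,
let $k\in U'$ be the limit of $k_n\in V(v_n)$ along the subsequence. For
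$\z\in A^F$ and $\y\in A\times A$, define
\[
h_n(\z,\y)=\frac{v_n(\y)\,k_n(\y)}{u_n(\z,\y)}
\prod_{l\in F}\bigl(\one_{\{z_l=t_l\}}-\one_{\{z_l=s_l\}}\bigr).
\]
Then $u_nh_n\in\cR_S$, that is, $h_n\in V(u_n)$. If the product is nonzero and
$\z\ne\bt$, then $e(\bs,\z)\subsetneq e$, so $v_n(\y)=o(u_n(\z,\y))$ by
Proposition~\ref{prop:edits}. Hence $h_n(\z,\y)\to\one_{\{\z=\bt\}}k(\y)$, and
$k\in U$. This proves the claim. In particular, $\dim U=(m-1)^2$.

A symmetry of $A\times A$ extends to $\Omega$ by the identity on the other
coordinates. By (I), it maps the space $U$ of $\PP$ to the space $U$ of the
image measure. Also, \eqref{eq:marginal} gives
\begin{equation}\label{eq:cells}
\begin{aligned}
v_n(a,b)&\sim\theta\kappa_n(e),&
v_n(a,b')&\sim\theta\beta_n(b,b')+(1-\theta)\alpha_n(a',a),\\
v_n(a',b')&\sim(1-\theta)\kappa_n(e),\qquad&
v_n(a',b)&\sim\theta\alpha_n(a,a')+(1-\theta)\beta_n(b',b),
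\end{aligned}
\end{equation}
and $v_n=o(\kappa_n(e))$ away from the two atoms.

\medskip\noindent\emph{Step 2: the case $m=2$.}
The space $V(v_n)$ is spanned by the function equal to $1/v_n$ at $(a,b')$ and
$(a',b)$, and to $-1/v_n$ at the two atoms. Normalize it in $\ell^1$. By
\eqref{eq:cells}, each limit point is a probability vector on
$\{(a,b'),(a',b)\}$, and it spans $U$.

Consider the symmetry that exchanges the two coordinates, matching $a$ with $b$
and $a'$ with $b'$. It fixes both atoms and swaps $(a,b')$ with $(a',b)$. It
preserves $\PP$, hence $U$, so this probability vector is uniform. Therefore
$v_n(a,b')\sim v_n(a',b)$.

Divide the four sequences $\alpha_n(\cdot,\cdot)$, $\beta_n(\cdot,\cdot)$ by
their sum, and let $\bar\alpha,\bar\beta$ be any subsequential limit. These
limits do not depend on $\theta$, and \eqref{eq:cells} yields
\[
\theta\bar\beta(b,b')+(1-\theta)\bar\alpha(a',a)
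=\theta\bar\alpha(a,a')+(1-\theta)\bar\beta(b',b)
\qquad\text{for all }\theta\in(0,1).
\]
Hence $\bar\alpha(a,a')=\bar\beta(b,b')$. Since $a$ and $b$ were arbitrary, all
four limits equal $1/4$. This settles the Boolean case.

\medskip\noindent\emph{Step 3: the case $m\ge3$.}
Take $\theta=1/2$. Call $\{c\}\times A$ a row and $A\times\{c\}$ a column. The
restriction of $v_n$ to a row or a column, extended by zero, is orthogonal to
$V(v_n)$ for the Euclidean inner product. So limits of linear combinations of
such restrictions belong to $U^\perp$, a space of dimension $2m-1$. Rows $a$ and
$a'$, divided by $\kappa_n(e)$, show that $\one_{(a,b)}$ and $\one_{(a',b')}$
lie in $U^\perp$.

Let $c\notin\{a,a'\}$ and $\Sigma_n=\alpha_n(a,c)+\alpha_n(a',c)$. By
Proposition~\ref{prop:edits},
\[
2v_n(c,b)=\alpha_n(a,c)+o(\Sigma_n),\qquad
2v_n(c,b')=\alpha_n(a',c)+o(\Sigma_n),
\]
and the other entries of row $c$ are $o(\Sigma_n)$. So if $\tau$ is a limit
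point of $\alpha_n(a,c)/\Sigma_n$, then
$\tau\one_{(c,b)}+(1-\tau)\one_{(c,b')}\in U^\perp$. Exchanging $a$ with $a'$ in
the first coordinate and $b$ with $b'$ in the second preserves $\PP$. Hence
$(1-\tau)\one_{(c,b)}+\tau\one_{(c,b')}\in U^\perp$ as well.

Suppose $\tau\ne1/2$. Then $\one_{(c,b)}\in U^\perp$. The orbit of $(c,b)$ under
the symmetries preserving $\PP$ consists of the $4(m-2)$ cells $(y_i,y_j)$ for
which exactly one of $y_i\in\{a,a'\}$ and $y_j\in\{b,b'\}$ holds. This gives
$\dim U^\perp\ge2+4(m-2)>2m-1$, a contradiction. So $\tau=1/2$.

It follows that $\alpha_n(a,c)\sim\alpha_n(a',c)$ for all distinct $a,a',c$. We
write $\alpha_n(c)$ for one of these equivalent sequences. The same argument
applies to columns and defines $\beta_n(c)$. We have also found $2m-2$ vectors
in $U^\perp$:
\[
\one_{(a,b)},\quad\one_{(a',b')},\quad
\one_{(c,b)}+\one_{(c,b')}\ \ (c\ne a,a'),\quad
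\one_{(a,c')}+\one_{(a',c')}\ \ (c'\ne b,b').
\]
Let $\Gamma$ be the union of row $a$ and column $b$, with $(a,b)$ removed. The
vectors above have disjoint supports, and each support contains a cell outside
$\Gamma$. So no nontrivial combination of them is supported in $\Gamma$. The
vectors of $U^\perp$ that are supported in $\Gamma$ thus form a space of
dimension at most one.

Let $Z_n=\sum_c(\alpha_n(c)+\beta_n(c))$, and let $\bar\alpha,\bar\beta$ be any
subsequential limit of $\alpha_n/Z_n,\beta_n/Z_n$. Subtract column $b$ of $v_n$
from row $a$ of $v_n$, and multiply by $2/Z_n$. The limit is a vector
$R\in U^\perp$ supported in $\Gamma$, with entries
\[
\begin{aligned}
R(a,b')&=\bar\alpha(a)+\bar\beta(b'),&
R(a,c')&=\bar\beta(c')\quad(c'\ne b,b'),\\
R(a',b)&=-\bar\alpha(a')-\bar\beta(b),\qquad&
R(c,b)&=-\bar\alpha(c)\quad(c\ne a,a').
\end{aligned}
\]
Its $\ell^1$ norm is $1$, so $|R|$ is determined by $U$ and the cell $(a,b)$.
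This holds for every choice of $a,a',b,b'$, with the same $\bar\alpha$ and
$\bar\beta$. By (I), a symmetry therefore carries $|R|$ to the corresponding
vector for the image of $(a,b)$ and $(a',b')$. Relabeling the first coordinate
shows that $\bar\alpha(c)=|R(c,b)|$ does not depend on $c$. Exchanging the
coordinates shows that every $\bar\beta(c')$ has this same value. All the limits
thus equal $1/(2m)$, as required.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:axioms} and~\ref{thm:cat}]
Proposition~\ref{prop:equiv} proves the assertions of Theorem~\ref{thm:cat}
about (b), (c) and (d). The canonical rule satisfies the axioms by
Proposition~\ref{prop:satisfies}.

\medskip\noindent\emph{Uniqueness for equal alphabets.}
Let $\sD$ satisfy (I), (H) and (S), and fix $\PP$ and $S$. For $r<|S|$, choose
an edit $e_r$ of size $r$ and set $\lambda_{n,r}=(m/2)^r\kappa_n(e_r)$. Since
$r\le d-1$, Proposition~\ref{prop:equal} gives $\kappa_n(e)\sim\kappa_n(e_r)$
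for every edit of size $r$. A larger edit strictly contains one of size $r$, so
it has $\kappa_n(e)=o(\kappa_n(e_r))$. By \eqref{eq:marginal}, the weights
$u_n=(pK_n)_S$ satisfy \eqref{eq:scales}. Lemma~\ref{lem:limit} gives
$W_S[\PP]=V_S^\star$, so $\sD$ is the canonical rule.

\medskip\noindent\emph{Uniqueness for general alphabets.}
Refine the features one at a time until every alphabet has
$\operatorname{lcm}(m_1,\dots,m_d)$ elements. On the refined space the rule is
canonical, by the previous case. Since both rules satisfy (R), they also agree
on the original space.

\medskip\noindent\emph{No axiom is redundant.}
Work on the cube, with $d\ge3$. Let $K_\eps\to I$ be positive kernels whose
entries are polynomials in $\eps$. The probability vector proportional to
$1/(pK_\eps)_S$ is a bounded rational function of $\eps$, so it has a limit
$q'_S$ as $\eps\to0$. The function $2^{|S|}q'_S\chi_S$ has Walsh coefficient $1$
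at $S$, so it spans a complement of $\cL_S$. By Lemma~\ref{lem:admissible}, we
obtain a rule that satisfies (S). It returns an HFD because \eqref{eq:orth}
passes to the limit. It differs from the canonical rule as soon as $q'_S\ne q_S$
for some $\PP$ and $S$.

\begin{itemize}
\item Take $K_\eps(\x,\y)=(1-\eps)\one_{\{\x=\y\}}+\eps2^{-d}$. This
pseudo-count rule satisfies (I) and (S). If $\cX_S\ne\Omega_S$, then $q'_S$ is
uniform on $\Omega_S\setminus\cX_S$. For a point mass and $|S|=2$, it charges
three patterns, whereas $q_S$ charges one.

\item Flip bit $i$ independently with probability $i\eps$. This preserves
product measures, so the rule satisfies (H) and (S). Let $S=\{1,2\}$ with
$p_S(00)=2/3$ and $p_S(11)=1/3$. The perturbed masses of $10$ and $01$ are
equivalent to $4\eps/3$ and $5\eps/3$. So $q'_S$ is not uniform on these two
patterns, whereas $q_S$ is.

\item Use \eqref{eq:hoeffding} for product measures and the pseudo-count rule
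for all others. This rule returns an HFD and satisfies (I) and (H). Let
$S=\{1,2,3\}$ with $\cX_S=\{000,110\}$. Then $q'_S$ charges six patterns,
whereas $q_S$ charges only $101$ and $011$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
The conditional expectation is
\[
f_n(\y)=\frac{\sum_{\x\in\cX}p(\x)K_n(\x,\y)f(\x)}
{\sum_{\x\in\cX}p(\x)K_n(\x,\y)}.
\]
Suppose $\delta_{[d]}(\y)\le d-1$. By Propositions~\ref{prop:edits}
and~\ref{prop:equal}, the numbers $K_n(\x,\y)$ are equivalent for all nearest
points $\x\in\cX$, and negligible in comparison for the other points. So
$f_n(\y)\to\bar f(\y)$. If $\delta_{[d]}(\y)=d$, then $\cX$ is the single point
opposite to $\y$, and $f_n(\y)=\bar f(\y)$. By Theorem~\ref{thm:axioms}, the
linear maps $\sH_S^{\PP K_n}$ converge to the canonical projections. Hence
$\sH_S^{\PP K_n}f_n$ converges to the canonical component of $\bar f$.
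\end{proof}

\subsection{The Fast Transform}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For $T\subseteq S$, the Walsh coefficient of $\phi_S$ at $T$ is $\omega_{S,T}$,
and $\omega_{S,S}=1$. Its other Walsh coefficients vanish. Taking Walsh
coefficients in \eqref{eq:expansion} gives \eqref{eq:recursion}.

\medskip\noindent\emph{Leading terms.}
Represent a positive quantity equivalent to $w\eps^\delta$ by the pair
$(\delta,w)$, and zero by $(\infty,0)$. To add two such quantities, keep the
pair with the smaller exponent, or add the weights if the exponents are equal.
By \eqref{eq:leading}, the table $(\delta_S,w_S)$ represents $p_S^\eps$. It is
obtained from $p_S$ in $O((|S|+1)2^{|S|})$ operations, by applying the noise to
one coordinate at a time. From this table, $O(2^{|S|})$ operations give $q_S$
and $\phi_S$. They also give the table of $S\setminus\{i\}$ for any one $i$, by
summing over coordinate $i$.

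\medskip\noindent\emph{Part (b).}
For each $S\in\cK$, compute $q_S$, and then all the $\omega_{S,T}$ by one fast
Walsh--Hadamard transform. By Corollary~\ref{cor:structure}, only sets of $\cK$
occur in \eqref{eq:recursion}. Each pair $T\subsetneq S\in\cK$ is used once,
which gives the bound.

\medskip\noindent\emph{Part (a).}
For $0\le j\le d$ and $J\subseteq[j]$, let $C=J\cup\{j+1,\dots,d\}$. The
procedure $\mathrm{Peel}(j,J,g)$ receives the table of a function $g\in\cF_C$,
together with the table $(\delta_C,w_C)$.
\begin{itemize}
\item If $j=d$, it outputs $c_J=\widetilde g(J)$ and returns $g-c_J\phi_J$.
\item If $j<d$, let $i=j+1$. The procedure computes
$g_1=\mathrm{Peel}(i,J\cup\{i\},g)$, then the uniform average $g_2$ of $g_1$
over coordinate $i$, and then $g_3=\mathrm{Peel}(i,J,g_2)$. It returns
$g_1-g_2+g_3$.
\end{itemize}
We claim that the returned function equals
$g-\sum_{J\subseteq S\subseteq C}c_S\phi_S$, and that its Walsh coefficients
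vanish on all supersets of $J$. For $j=d$ this follows from $\omega_{J,J}=1$.
For $j<d$, assume the claim for the two inner calls. The first subtracts the
terms with $i\in S$ and the second those with $i\notin S$, which gives the
formula. The Walsh spectrum of $g_1-g_2$ consists of sets that contain $i$ but
do not contain $J\cup\{i\}$, so none of them contains $J$. No set in the
spectrum of $g_3$ contains $J$ either. This proves the claim.

Hence $\mathrm{Peel}(0,\emptyset,f)$ returns zero, and $c_S=\widehat f(S)$ for
every $S$. Apart from its inner calls, a call costs $O(2^{|C|})$ operations. The
total is therefore at most a constant times
\[
\sum_{j=0}^d\sum_{J\subseteq[j]}2^{|J|+d-j}=\sum_{j=0}^d3^j2^{d-j}<3^{d+1}.
\]
The first inner call overwrites $g$ in place and shares the table
$(\delta_C,w_C)$. The second uses new tables of half the size, which are freed
when it returns. The sizes of the tables in use at any moment thus decrease
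geometrically, and their total is $O(2^d)$.
\end{proof}

\end{document}
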